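# Balanced Cut with Correlated Noise: From the PIE Model to the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PIE model of Makarychev, Makarychev and Vijayaraghavan, an arbitrary graph $G$ with a planted bisection is overlaid with a randomly permuted copy of an arbitrary noise graph $H$. The noise knows one bit about each vertex, namely its side of the bisection. We ask what happens when it knows more.

We allow any $K$-spread permutation, so that the noise may know about $\log K$ bits per vertex. We give a randomized polynomial-time algorithm that finds a balanced cut of cost
$$O\Big(\sqrt{\log(2+K/\log n)}\Big)\,|E_H|+O(n\log^{5/2}n).$$
The PIE model has $K=O(1)$. The worst case has $K=n$, where the factor is that of Arora, Rao and Vazirani. The factor remains constant up to $K=O(\log n)$, and improving it beyond that point would improve the published worst-case trade-off between time and approximation. For noise with comparable degrees, we also obtain the factor $O(\sqrt{1+s})$ when the planted graph and the noise share $s$ bits of mutual information per vertex.

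## 1 Introduction

The Balanced Cut problem asks us to split a graph into two large parts while cutting few edges. The best known worst-case approximation factor is $O(\sqrt{\log n})$ [1], and the Small Set Expansion Hypothesis rules out a constant [18]. Semi-random models try to explain why many instances are easier. In these models, an adversary builds a graph with a perfect cut, and the cut is then obscured by random edges.

The PIE model of Makarychev, Makarychev and Vijayaraghavan [15] leaves very little to chance. The adversary designs the noise graph as well as the planted graph. Nature only aligns the two, using a uniformly random permutation that preserves the sides of the planted cut. Even so, one can find a balanced cut whose cost is proportional to the number of noise edges, up to an additive term.

The PIE model and the worst case are two ends of a scale. In the first, the noise knows one bit about each vertex. In the second, it knows the name of the vertex, which takes $\log_2 n$ bits. *How does the approximation factor depend on the amount the noise knows?* We measure this amount by the notion of spread from probabilistic combinatorics [8, 17].

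**Definition 1.1.** Let $V$ be a set of $n$ vertices and let $K\ge1$. A random permutation $\pi$ of $V$ is *$K$-spread* if, for every $k$, all distinct $x_1,\dots,x_k\in V$ and all $u_1,\dots,u_k\in V$,
$$\Pr\big[\pi(x_i)=u_i\text{ for all }i\big]\le (K/n)^k .$$

For example, divide $V$ into classes of size at least $n/K$ and permute each class uniformly and independently. The result is $eK$-spread, because $c!/(c-k)!\ge(c/e)^k$. Thus the permutation in the PIE model is $2e$-spread. Every fixed permutation is $n$-spread.

**Definition 1.2 (The $K$-spread model).** Let $G$ be any graph on $V$ that has a bisection $(L,R)$ with no crossing edges. Let $H$ be any graph on $V$. Let $\pi$ be a $K$-spread permutation, whose distribution may depend on $G$ and $H$. After seeing $\pi$, an adversary chooses a graph $F$ with $G\subseteq F\subseteq G\cup\pi H$. The algorithm receives only $F$.

A cut is *$b$-balanced* if each side has at least $bn$ vertices. Its *cost* is the number of edges that cross it. Our main result is the following.

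**Theorem 1.3.** *There is a randomized polynomial-time algorithm that, in the $K$-spread model, finds with probability $1-o(1)$ a $\Theta(1)$-balanced cut of cost*
$$O\Big(\sqrt{\log(2+K/\log n)}\Big)\,|E_H|+O(n\log^{5/2}n).$$
*The algorithm does not know $K$. The hidden constants and the exponent of the running time are absolute.*

In particular, the factor is constant when the noise knows a hidden partition into $O(\log n)$ equal classes. This is as many classes as exhaustive search could handle in polynomial time if the partition were revealed.

### 1.1 Comparison with other models

The table lists the guarantees of polynomial-time algorithms. Each factor multiplies the number of noise edges.

| model | the noise knows | factor | additive term |
|---|---|---|---|
| independent noise edges [14] | the side of each vertex | $O(1)$ | $n\,\mathrm{polylog}\,n$ |
| PIE [15] | the side of each vertex | $O(1)$ | $O(n\log^3 n)$ |
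| worst case [1] | everything | $O(\sqrt{\log n})$ | none |
| $K$-spread (this paper) | about $\log K$ bits per vertex | $O(\sqrt{\log(2+K/\log n)})$ | $O(n\log^{5/2}n)$ |

Cohen-Addad, d'Orsi and Mousavifar [7] gave an almost linear time algorithm for the first model. The algorithm of [15] is deterministic, whereas ours is randomized.

For worst-case graphs on $N$ vertices, Manurangsi and Trevisan [16] obtain the factor $O(r)$ in time $\exp(N/2^{r^2})\,\mathrm{poly}(N)$. We know of no better published trade-off. The next statement shows that it is a barrier to improving Theorem 1.3.

**Proposition 1.4.** *Suppose a polynomial-time algorithm finds, with probability at least $1/2$ in the $K$-spread model, a $\Theta(1)$-balanced cut of cost $\alpha(K,n)|E_H|+n\,\mathrm{polylog}\,n$, where $\alpha\ge1$. Let $n\ge N^3$ be a multiple of $N$. Then in every $N$-vertex graph one can find, in randomized time $\mathrm{poly}(n)$, a $\Theta(1)$-balanced cut that costs $O(\alpha(eN,n))$ times the minimum bisection.*

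With $\log n\approx N/2^{r^2}$, Theorem 1.3 and Proposition 1.4 reproduce the trade-off of [16]. An asymptotically smaller factor, in a range where $K/\log n\to\infty$, would improve it. This is a reduction between open problems, not a hardness proof.

### 1.2 Motivation

The PIE model was motivated in part by social networks, viewed as unions of independent layers of ties. Real layers are seldom independent. Age, language and occupation influence both whom a person lives near and whom that person works with. Our model allows both layers to depend arbitrarily on such hidden attributes. It needs no exact symmetry, and the attributes need not be recoverable from the graph.

One can also measure the dependence between two layers by their mutual information.

**Theorem 1.5.** *Let $(G,H)$ be a random pair of graphs on $V$. Suppose that $G$ always has a bisection with no crossing edges, that the marginal distribution of $H$ is invariant under all permutations of $V$, and that $\sum_u\deg(u,H)^2\le\Delta^2n$ always. If $I(G;H)\le sn$, then on input $G\cup H$ the algorithm of Theorem 1.3 finds a $\Theta(1)$-balanced cut of expected cost*
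$$O\big(\sqrt{1+s}\;\Delta n+n\log^{5/2}n\big).$$

When the degrees of $H$ are all of order $\Delta$, we have $\Delta n=O(|E_H|)$. After a uniformly random relabeling of the vertices, a PIE instance has $s\le1$ bit, since the two graphs are independent given the planted bisection. A randomly relabeled worst-case instance has $s\le\log_2 n$ bits.

### 1.3 A Tail Bound

Both theorems follow from one statement, which we prove in the rest of the paper. Write $m=|E_H|$, and let $h=(h_x)_{x\in V}$ be the degree vector of $H$.

**Theorem 1.6.** *For every integer $p\ge1$ there is an algorithm with running time $2^{O(p)}\mathrm{poly}(n)$ and the following guarantee in the $K$-spread model. Let $z\ge0$. With probability at least $1-e^{-z}/n$ over $\pi$, the algorithm finds a $\frac1{400}$-balanced cut of cost*
$$O\Big(m\sqrt{\log(2+K/p)}+\|h\|_2\sqrt z+n\log^{5/2}n\Big),$$
*except with probability $e^{-\Omega(n)}$ over its own coins. The algorithm knows neither $K$ nor $z$.*

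Theorem 1.3 is the case $p=\lceil\log n\rceil$, $z=0$. We prove Theorem 1.5 and Proposition 1.4 in the appendix.

### 1.4 Techniques

The algorithm repeatedly solves a semidefinite program (SDP), cuts the long edges, and sets aside the vertices that lie in heavy balls. We measure progress by the *overlap* of the remaining graph. This is the sum, over all vertices, of the smaller of the planted degree and the noise degree. Unless there are many vertices of low degree, the overlap bounds the cost of a balanced cut, and hence the cost of the next SDP.

The overlap halves in each round. To see why, consider a vertex that has many short edges in both graphs. A small sample of each graph locates this vertex in the SDP solution, and this confines one value of $\pi$ to a short list. A $K$-spread permutation is unlikely to hit many lists of size much less than $n/K$. We therefore call a ball heavy when its weight exceeds roughly $n/K$.

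With this threshold, almost all vertices may be heavy at once. Then roughly $K$ small balls cover almost the whole solution, and we round it with a loss of $O(\sqrt{\log K})$. To replace $K$ by $K/\log n$, we guess $O(\log n)$ bits about a good cut and use them to select a weakly correlated SDP solution. In such a solution, either one ball is very large, or a typical vertex is near only $O(K/\log n)$ of the covering balls that matter.

**Technical Comparison.** Cutting long edges and removing heavy vertices are ideas from [12, 14]. The encoding of $\pi$ through two samples comes from [15], and our vertex weights play the role of the budgets used there. Tracking the overlap lets us omit the Damage Control procedure of [15] and use one structural property in place of four. We also remove all heavy vertices with a single cut, so its cost does not grow with $K$.

Our rounding lemma is a local form of the theorem of Arora, Rao and Vazirani [1] and Lee [13]. Separation bounds in terms of local growth are due to Chang, Naor and Ren [6]. We prove the form we need directly, bounding the variance of a Gaussian maximum as in the exposition of Barak and Steurer [3].

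Reducing correlation before rounding is the strategy of [2], and [16] combines it with [1]. Those papers condition a solution of an SDP hierarchy, which done directly takes time $n^{O(p)}$ for $p$ steps. We obtain $2^{O(p)}\mathrm{poly}(n)$ by combining norm minimization, as in [10], with enumeration in eigenspaces, as in [11].

## 2 Preliminaries

Logarithms are natural unless a base is shown. We assume that $n$ is large and $m\ge1$. We fix $\delta=10^{-8}$ and $b=1/400$. For a graph $\Gamma$ on $V$, we write $\partial_\Gamma S$ for the set of its edges that leave $S$.

An *embedding* assigns a unit vector $\varphi(u)$ to each $u\in V$ so that $d(u,v)=\|\varphi(u)-\varphi(v)\|^2$ satisfies the triangle inequality. Let $\mathrm{Ball}(u,r)=\{v\in V:d(u,v)\le r\}$. An edge $uv$ is *short* if $d(u,v)\le\delta$, and *long* otherwise. We denote the numbers of short and long edges of $\Gamma$ at $u$ by $\mathrm{short}(u,\Gamma)$ and $\mathrm{long}(u,\Gamma)$.

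Suppose $f:V\to\mathbb R$ is $\Lambda$-Lipschitz with respect to $d$, and $\theta$ is uniform in an interval of length $\ell$. Then
$$\mathbb E\,\big|\partial_\Gamma\{u:f(u)>\theta\}\big|\le\frac\Lambda\ell\sum_{uv\in\Gamma}d(u,v).\tag{1}$$

A *solution of $\mathrm{SDP}(\Gamma,\sigma)$* consists of an embedding $\varphi$ and an additional unit vector $\varphi_0$, such that
$$\sum_{uv\in\Gamma}d(u,v)\le4\sigma,\qquad\sum_{(u,v)\in V\times V}d(u,v)\ge1.92\,n^2.\tag{2}$$
A $0.4$-balanced cut of cost at most $\sigma$ gives a solution with $\varphi(u)=\pm\varphi_0$. Let $\varphi^\perp(u)$ be the component of $\varphi(u)$ orthogonal to $\varphi_0$. The solution is *decorrelated* if
$$\sum_{(u,v)\in V\times V}\langle\varphi^\perp(u),\varphi^\perp(v)\rangle^2\le 9n^2/p.\tag{3}$$

The algorithm uses two subroutines, which we construct in Section 5. Both work on arbitrary graphs.

**Lemma 2.1.** *There is a procedure that runs in time $2^{O(p)}\mathrm{poly}(n)$ and either returns a decorrelated solution of $\mathrm{SDP}(\Gamma,\sigma)$ or fails. It does not fail if $\Gamma$ has a $0.4$-balanced cut of cost at most $\sigma$.*

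**Lemma 2.2.** *Suppose we are given a decorrelated solution of $\mathrm{SDP}(\Gamma,\sigma)$ and $N$ vertices, called centers, such that at least $0.99n$ vertices are within distance $11\delta$ of a center. Then in polynomial time, with probability $1-e^{-\Omega(n)}$, we can find a $2b$-balanced cut of $\Gamma$ of cost $O(\sigma\sqrt{\log(2+N/p)})$.*

As is customary, we treat convex programs and eigenvector computations as exact. Exponentially small errors affect only the constants.

## 3 Algorithm

Let $T=\lceil\log_2\log_2n\rceil$. A *run* of the algorithm is specified by a guess for $m$ and by thresholds $\eta_0,\dots,\eta_T$ from the set $\{0\}\cup\{2^{-i}:0\le i\le\log_2n\}$. There are $n^{2+o(1)}$ choices, and the algorithm tries all of them. Each run records some sets as *candidates*. We also include an arbitrary bisection as a candidate. The output is the $b$-balanced candidate of least cost in $F$.

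---

**One run.** Let $A_0=V$, $F_0=F$ and $\sigma_t=2m/2^t$. Every graph $F_t$ has vertex set $V$, and its edges lie inside the set $A_t$ of *active* vertices. For $t=0,\dots,T$:

1. **Low degrees.** Let $S$ consist of the $\lceil n/10\rceil$ vertices of least degree in $F_t$. Record $S\cap A_t$.

2. **SDP.** Apply Lemma 2.1 to $(F_t,\sigma_t)$, and end the run if it fails. Distances below refer to the solution found.

3. **Heavy vertices.** Let $w(v)=1+(n/\sigma_{t+1})\,\mathrm{long}(v,F)$ for $v\in A_t$, and let $w(v)=1$ otherwise. Call $u\in A_t$ *heavy* if $w(\mathrm{Ball}(u,5\delta))>\eta_tn$. Let $Z_t$ be the set of active vertices within distance $\theta$ of a heavy vertex, where $\theta\in[0,\delta]$ minimizes $|\partial_{F_t}Z_t|$.

4. **Removal.** Let $A_{t+1}=A_t\setminus Z_t$. Let $F_{t+1}$ consist of the short edges of $F_t$ inside $A_{t+1}$. Record $A_{t+1}$.

5. **Rounding.** If $|Z_t|\ge0.99n$, take as centers a maximal set of heavy vertices at pairwise distances greater than $10\delta$. Obtain a cut $S$ of $F_t$ from Lemma 2.2, and record $S\cap A_t$.

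---

The weights in Step 3 count long edges of the input graph $F$, including edges discarded earlier. In Step 5, every vertex of $Z_t$ is within $11\delta$ of a center, so Lemma 2.2 applies.

### 3.1 Structural Property — Definition

The analysis needs one property of $\pi$. Given an embedding, call a set $A\subseteq V$ *$(M,\eta)$-light* if every $u\in A$ satisfies
$$|\mathrm{Ball}(u,5\delta)|+\frac nM\sum_{v\in A\cap\mathrm{Ball}(u,5\delta)}\mathrm{long}(v,G)\le\eta n.\tag{4}$$

**Property $\mathcal P(M,\eta)$.** *For every embedding and every $(M,\eta)$-light set $A$,*
$$\sum_{u\in A}\min\{\mathrm{short}(u,G[A]),\ \mathrm{short}(u,\pi H)\}<M.$$

If the property holds for $\eta$, it holds for every smaller threshold. For $0<M\le2m$, let $k(M)$ be the least number of vertices of $H$ whose total degree exceeds $M/8$. By the Cauchy–Schwarz inequality,
$$M<8\|h\|_2\sqrt{k(M)}.\tag{5}$$

**Theorem 3.1 (Structural Theorem).** *There is an absolute constant $C_0\geq 1$ such that the following holds. Let $\pi$ be $K$-spread, let $z\ge0$, and let $C_0n\log^2n\le M\le2m$. Put*
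$$\eta=\frac1{C_0K}\Big(\frac M{2m}\Big)^2e^{-2z/k(M)}.$$
*Then $\mathcal P(M,\eta)$ holds with probability at least $1-e^{-z}/n^2$.*

We prove this theorem in Section 6.

### 3.2 Analysis

We consider only runs with the correct value of $m$. An edge of $F_t$ is *cut in round $t$* if it is long or leaves $Z_t$. By (1) and (2), each of the two kinds has at most $4\sigma_t/\delta$ edges. Hence a run cuts at most $P=32m/\delta$ edges in total.

**Lemma 3.2.** *For every $S\subseteq V$, we have $|\partial_F(S\cap A_t)|\le|\partial_{F_t}S|+P$. If $\eta_t>0$, then Step 5 uses $O(2^t/\eta_t)$ centers.*

*Proof.* By induction on $t$, every edge of $F$ with an endpoint in $A_t$ either belongs to $F_t$ or was cut before round $t$. Since the edges of $F_t$ lie inside $A_t$, the first claim follows.

It also follows that every long edge of $F$ with an endpoint in $A_t$ is cut by the end of round $t$. Thus $w(V)\le n+2Pn/\sigma_{t+1}=O(2^tn)$. The balls of radius $5\delta$ around the centers are disjoint, and each weighs more than $\eta_tn$. This gives the second claim. ∎

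For a graph $F'\subseteq F$, let $G'$ consist of the edges of $F'$ that belong to $G$, and let $H'$ consist of its other edges. Then $H'\subseteq\pi H$. The *overlap* of $F'$ is
$$\mathrm{ov}(F')=\sum_{u\in V}\min\{\deg(u,G'),\ \deg(u,H')\}.$$
We prove the next two lemmas in Section 4.

**Lemma 3.3.** *For every $F'\subseteq F$, either the $\lceil n/10\rceil$ vertices of least degree in $F'$ have total degree at most $4m$, or $F'$ has a $0.4$-balanced cut of cost at most $\mathrm{ov}(F')$.*

**Lemma 3.4.** *If $\mathcal P(\sigma_{t+1},\eta_t)$ holds and Step 2 succeeds in round $t$, then $\mathrm{ov}(F_{t+1})<\sigma_{t+1}$.*

*Proof of Theorem 1.6.* The running time follows from Lemmas 2.1 and 2.2. We exhibit a run that records a suitable candidate.

Let $\tau$ be the first $t$ such that $t=T$ or $\sigma_{t+1}<C_0n\log^2n$. For $t<\tau$, put
$$k_t=k(\sigma_{t+1}),\qquad\eta_t^*=\frac{4^{-t-1}}{C_0K}\,e^{-2z/k_t},$$
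and let $\eta_t$ be the largest allowed threshold that is at most $\eta_t^*$. Let $\eta_t=0$ for $t\ge\tau$. By Theorem 3.1, with probability at least $1-e^{-z}/n$, the property $\mathcal P(\sigma_{t+1},\eta_t)$ holds for all $t<\tau$. Assume that it does.

Call round $t$ *good* if $|A_t|>(1-b)n$ and $\mathrm{ov}(F_t)\le\sigma_t$. Round $0$ is good. Let $t\le\tau$ be a good round.

If the first alternative of Lemma 3.3 holds for $F_t$, then Step 1 records a $b$-balanced cut of cost at most $4m+P$, and we are done. Otherwise Step 2 succeeds, and there are three cases.

*Case 1: $|A_{t+1}|>(1-b)n$.* A zero threshold makes every active vertex heavy, so $\eta_t>0$ and $t<\tau$. By Lemma 3.4, round $t+1$ is good, and we repeat the argument there.

*Case 2: $bn\le|A_{t+1}|\le(1-b)n$.* Step 4 records a $b$-balanced cut. All its edges have been cut by the run, so its cost is at most $P$.

*Case 3: $|A_{t+1}|<bn$.* Then $|Z_t|>(1-2b)n\ge0.99n$, so Step 5 finds a $2b$-balanced cut $S$. The candidate $S\cap A_t$ is $b$-balanced. If $N$ is the number of centers, its cost is at most
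$$P+O\big(\sigma_t\sqrt{\log(2+N/p)}\big).$$

It remains to bound this expression. If $t=\tau$, then $N\le n$ and $\sigma_t=O(m/\log n+n\log^2n)$, so the cost is $O(m+n\log^{5/2}n)$.

If $t<\tau$, then either $\eta_t\ge\eta_t^*/2$ or $\eta_t^*<2/n$. Using Lemma 3.2 in the first case and $N\le n$ in the second, we get $N=O(2^t/\eta_t^*)=O(8^tKe^{2z/k_t})$. The cost is therefore
$$P+O\Big(\sigma_t\sqrt{\log(2+K/p)}+\sigma_t\sqrt t+\sigma_t\sqrt{z/k_t}\Big).$$
Here $\sigma_t\le2m$ and $\sigma_t\sqrt t=O(m)$. By (5), $\sigma_t/\sqrt{k_t}\le16\|h\|_2$. This proves the theorem. ∎

## 4 Bounding the Cost of the SDP

The planted bisection may stay expensive as edges are removed. For instance, a vertex with mostly noise edges can follow its noise neighbors to the wrong side, and then those edges are never long. We obtain a cheap cut by moving all such vertices out of $L$.

*Proof of Lemma 3.3.* Let $W=\{u:\deg(u,H')>\deg(u,G')\}$. The total degree of $W$ in $F'$ is at most $2\sum_u\deg(u,H')\le4m$. If $|W|\ge n/10$, the first alternative holds.

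Otherwise $S=L\setminus W$ has between $0.4n$ and $0.5n$ vertices. Consider an edge $uv$ of $F'$ with $u\in S$ and $v\notin S$.

- If $uv\in H'$, charge it to $u$. Since $u\notin W$, the term of $u$ in the overlap is $\deg(u,H')$.
- If $uv\in G'$, then $v\in L$, and so $v\in W$. Charge the edge to $v$, whose term is $\deg(v,G')$.

No vertex is charged more than its term. Hence $|\partial_{F'}S|\le\mathrm{ov}(F')$. ∎

*Proof of Lemma 3.4.* No vertex of $A_{t+1}$ is heavy in round $t$. Since $G\subseteq F$ and $A_{t+1}\subseteq A_t$, the left side of (4), for $A=A_{t+1}$ and $M=\sigma_{t+1}$, is at most $w(\mathrm{Ball}(u,5\delta))$. So $A_{t+1}$ is $(\sigma_{t+1},\eta_t)$-light. All edges of $F_{t+1}$ are short and lie inside $A_{t+1}$. Thus $\mathrm{ov}(F_{t+1})$ is at most the sum bounded in $\mathcal P(\sigma_{t+1},\eta_t)$. ∎

## 5 Solving and Rounding the SDP

### 5.1 Proof of Lemma 2.1

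Suppose $\Gamma$ has a $0.4$-balanced cut of cost at most $\sigma$, with sign vector $\chi\in\{\pm1\}^V$. We describe a procedure that receives advice about $\chi$, and then show that the advice can be enumerated.

The procedure maintains a vector $y\in\mathbb R^V$, initially zero. Write $\zeta=\chi-y$. We will ensure that $\|\zeta\|^2$ never increases, so $\|\zeta\|^2\le n$ and $\|y\|\le2\sqrt n$.

For a solution of $\mathrm{SDP}(\Gamma,\sigma)$, let $Y$ be the Gram matrix of the vectors $\varphi(u)-y_u\varphi_0$. It is an affine function of the Gram matrix of the solution. The procedure finds a solution that minimizes $\|Y\|_F^2$, which is a convex program. It then computes the eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ of $Y$ and orthonormal eigenvectors $\xi_1,\dots,\xi_n$. Ties are broken by a fixed rule.

The solution $\varphi(u)=\chi_u\varphi_0$ has matrix $\zeta\zeta^{\mathsf T}$. First-order optimality of $Y$ gives $\langle Y,\zeta\zeta^{\mathsf T}-Y\rangle\ge0$. With $\zeta_i=\langle\zeta,\xi_i\rangle$, this reads
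$$\|Y\|_F^2\le\sum_i\lambda_i\zeta_i^2.\tag{6}$$
Also $\operatorname{tr}Y\le(\sqrt n+\|y\|)^2\le9n$. Put $\gamma=\sqrt{n/p}$ and $E_j=\sum_{i\le j}\zeta_i^2$.

**Stopping.** Suppose $E_j\le j\gamma^2$ for all $j$. Set $\lambda_{n+1}=0$. Summation by parts in (6) gives
$$\|Y\|_F^2\le\sum_j(\lambda_j-\lambda_{j+1})E_j\le\gamma^2\operatorname{tr}Y\le9n^2/p.$$
The matrix $Y$ is the sum of the Gram matrix of the vectors $\varphi^\perp(u)$ and a positive semidefinite matrix. Two positive semidefinite matrices have nonnegative inner product, so (3) follows.

**Advancing.** Otherwise choose $j$ with $E_j>j\gamma^2$. The advice is the vector $(a_1,\dots,a_j)$, where $a_i$ is an integer nearest to $\zeta_i/\gamma$. The procedure adds $\gamma\sum_{i\le j}a_i\xi_i$ to $y$ and repeats. This decreases $\|\zeta\|^2$ by at least $E_j-j\gamma^2/4\ge3E_j/4$.

Define the *length* of this advice as $\sum_{i\le j}(1+|a_i|)$. Since $|a_i|\le2|\zeta_i|/\gamma$, the length is at most
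$$j+2\sqrt{jE_j}/\gamma\le3E_j/\gamma^2.$$
So each unit of length decreases $\|\zeta\|^2$ by at least $\gamma^2/4$. The procedure therefore stops after advice of total length at most $4n/\gamma^2=4p$.

**Enumeration.** Write each integer $a$ as $|a|$ copies of its sign, followed by a comma, or by a semicolon if it ends a vector. The whole advice becomes a word of at most $4p$ letters over an alphabet of size four. We try every such word and return any solution that satisfies (3). If there is none, we report failure. ∎

### 5.2 Proof of Lemma 2.2

Put $r=11\delta$.

**A large ball.** Suppose that $|\mathrm{Ball}(c,1/4)|\ge n/200$ for some vertex $c$. By (2) and the triangle inequality, the average distance from $c$ is at least $0.96$. All distances are at most $4$, so more than $n/8$ vertices lie outside $\mathrm{Ball}(c,1/2)$. Every ball around $c$ with radius in $[1/4,1/2]$ is thus $2b$-balanced. By (1), one of them costs at most $16\sigma$. From now on, assume that no such vertex $c$ exists.

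**Few centers near a typical vertex.** Call $u$ *polar* if $\|\varphi^\perp(u)\|^2\le1/32$. Then $\varphi(u)$ is within Euclidean distance $1/4$ of $\varphi_0$ or $-\varphi_0$. Two vertices near the same pole satisfy $d(u,v)\le1/4$. Hence fewer than $n/100$ vertices are polar.

Assign each vertex within distance $r$ of a center to one such center. Discard the centers that receive fewer than $n/(100N)$ vertices. At least $0.98n$ vertices remain assigned. Below, "center" means a center that was not discarded.

Let $Q(u)$ be the number of centers within $2r$ of $u$. Then at least $Q(u)n/(100N)$ vertices $v$ satisfy $d(u,v)\le3r$. If $u$ is not polar, each of them has
$$\langle\varphi^\perp(u),\varphi^\perp(v)\rangle\ge\tfrac12\big(\tfrac1{32}-3r\big)\ge\tfrac1{100}.$$
By (3), the sum of $Q(u)$ over non-polar vertices is at most $9\cdot10^6\,nN/p$. Put $Q=2+10^9N/p$. At most $n/100$ non-polar vertices have $Q(u)>Q$. Call $u$ *regular* if it is assigned to a center and $Q(u)\le Q$. At least $0.96n$ vertices are regular.

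**A Lipschitz function.** Let $B=\sqrt{2\log(1000Q)}$ and $\Lambda=2B/r$. Write $[s]$ for the point of the interval $[-B,B]$ nearest to $s$. For a standard Gaussian vector $g$, define
$$f_g(u)=\max_{\text{centers }c}\Big\{\big[\langle g,\varphi(c)\rangle\big]-\Lambda\,(d(u,c)-r)_+\Big\},\qquad f=\frac{f_g-f_{-g}}2.$$
By the triangle inequality, $f$ is $\Lambda$-Lipschitz with respect to $d$. We show that $f(u)$ is usually close to $\langle g,\varphi(u)\rangle$.

Fix a regular vertex $u$. Its own center contributes at least $-B$ to the maximum. A center farther than $2r$ contributes less than $B-\Lambda r=-B$. So only the at most $Q$ centers within $2r$ matter, for both $g$ and $-g$. With probability at least $1-Qe^{-B^2/2}=0.999$, all of them have $|\langle g,\varphi(c)\rangle|\le B$. In that event,
$$f(u)=\langle g,\varphi(u)\rangle+\frac{\psi(g)-\psi(-g)}2,\tag{7}$$
where
$$\psi(g)=\max_{c:\ d(u,c)\le2r}\Big\{\langle g,\varphi(c)-\varphi(u)\rangle-\Lambda\,(d(u,c)-r)_+\Big\}.$$

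The function $\psi$ is $\sqrt{2r}$-Lipschitz in $g$. The Gaussian Poincaré inequality states that an $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$ (see [4]). Thus $\operatorname{Var}\psi\le2r$. Since $\psi(g)$ and $\psi(-g)$ have the same mean, the last term of (7) has second moment at most $2r$. Its absolute value reaches $0.01$ with probability at most $2r\cdot10^4<0.003$.

**The cut.** Choose $\theta$ uniformly in $[-0.01,0.01]$, and put
$$S=\{u:f(u)>\theta\},\qquad S_0=\{u:\langle g,\varphi(u)\rangle>0\}.$$
We have $\Pr[|\langle g,\varphi(u)\rangle|\le0.02]\le0.016$. So a regular vertex lies in $S\triangle S_0$ with probability at most $0.001+0.003+0.016=0.02$. Hence $\mathbb E|S\triangle S_0|\le0.06n$.

A random hyperplane separates $u$ and $v$ with probability at least $0.878\,d(u,v)/4$ [9]. By (2), the cut $S_0$ separates at least $0.42n^2$ ordered pairs in expectation, so its smaller side has expected size at least $0.21n$. The smaller side of $S$ therefore has expected size at least $0.15n$. As this size never exceeds $n/2$, the cut $S$ is $0.05$-balanced with probability at least $0.2$.

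By (1), $\mathbb E|\partial_\Gamma S|\le200\Lambda\sigma$. By Markov's inequality, with probability at least $0.1$ the cut is both $0.05$-balanced and of cost at most
$$2000\Lambda\sigma=O\big(\sigma\sqrt{\log(2+N/p)}\big).$$
We make $n$ independent trials and return the cheapest $2b$-balanced cut. ∎

## 6 Structural Property — Proof

We now prove Theorem 3.1. Put $\rho=M/(2m)\le1$. Let $C_1\ge8$ be a large absolute constant, fixed in Step 4, and let $C_0=\max\{16C_1,\,3\cdot10^6\}$.

Suppose that $\pi$ violates $\mathcal P(M,\eta)$, as witnessed by an embedding $\varphi$ and a light set $A$. We construct a short description that confines many values of $\pi$ to small lists. We then take a union bound over descriptions.

**Step 1: Choosing a degree scale.** For $x$ with $\pi(x)\in A$, let
$$a_x=\min\{\mathrm{short}(\pi(x),G[A]),\ \mathrm{short}(\pi(x),\pi H)\}.$$
For other $x$, let $a_x=0$. Then $a_x\le h_x$ and $\sum_xa_x\ge M$. Let $U=\{x:a_x\ge\rho h_x/2\}$. Vertices outside $U$ contribute at most $\rho m=M/2$ to the sum. For $D\in\{1,\dots,n\}$, put
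$$U_D=\{x\in U:a_x\ge D\},\qquad V_D=\{x:h_x\ge D\}.$$
Then $U_D\subseteq V_D$, $\sum_D|U_D|\ge M/2$ and $\sum_D|V_D|=2m$.

**Claim 6.1.** *Some $D$ satisfies all of the following:*
$$\text{(i) }|U_D|\ge\frac\rho8|V_D|,\quad\text{(ii) }D\ge\frac M{8n},\quad\text{(iii) }|U_D|\ge k(M),\quad\text{(iv) }|U_D|\ge\frac{C_1n\log n}D.$$

*Proof.* For each condition, we bound the sum of $|U_D|$ over the values of $D$ that violate it.

For (i), the sum is at most $(\rho/8)\cdot2m=M/8$. For (ii), there are fewer than $M/(8n)$ terms, so the sum is less than $M/8$. For (iii), let $D^*$ be the least violating value, if there is one. The sets $U_D$ decrease with $D$, so the sum is at most $\sum_{x\in U_{D^*}}h_x$. This is at most $M/8$, because $|U_{D^*}|<k(M)$. For (iv), the sum is at most $C_1n\log n\,(1+\log n)\le M/8$.

The four sums total less than $M/2$, so some $D$ violates none of the conditions. ∎

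**Step 2: Sampling.** Fix such a $D$, and let $q=\lceil3n/D\rceil\le4n/D$. Draw $v_1,\dots,v_q$ and $y_1,\dots,y_q$ independently and uniformly from $V$. In this step $\pi$ is fixed.

Let $x\in U_D$ and $u=\pi(x)$. The *anchor* of $x$ is the first $y_j$ that is an $H$-neighbor of $x$ and satisfies $d(\pi(y_j),u)\le\delta$. Its *rank* is the number of indices $j'\le j$ for which $y_{j'}$ is an $H$-neighbor of $x$. Call $x$ *located* if:

(a) some $v_i\in A$ is a $G$-neighbor of $u$ with $d(v_i,u)\le\delta$;

(b) $x$ has an anchor, and its rank is at most $20/\rho$;

(c) $\sum_{i:\ v_i\in A\cap\mathrm{Ball}(u,5\delta)}\mathrm{long}(v_i,G)\le320\,\eta n$.

Since $a_x\ge D$, condition (a) fails with probability at most $(1-D/n)^q\le e^{-3}<0.05$. The same bound applies to the event that $x$ has no anchor. If we extend the sequence $(y_j)$ indefinitely, the rank is geometric with mean at most $h_x/a_x\le2/\rho$. So (b) fails with probability at most $0.05+0.1$. By (4) and (ii), the sum in (c) has expectation at most $(q/n)\,\eta M\le32\,\eta n$. So (c) fails with probability at most $0.1$.

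Each $x\in U_D$ is therefore located with probability at least $0.7$. Fix the two sequences so that the set $X$ of located vertices has size $k\ge|U_D|/2$. By Claim 6.1,
$$k\ge\frac\rho{16}|V_D|,\qquad k\ge\frac{k(M)}2,\qquad k\ge\frac{C_1n\log n}{2D}\ge4\log n.\tag{8}$$

**Step 3: The description.** Let $s(t)$ be the probability that a random hyperplane separates two unit vectors at squared distance $t$. This function is strictly increasing. Call two binary strings *close* if they differ in at most a fraction $(s(2\delta)+s(3\delta))/2$ of their positions.

Take $\ell=O(\log n)$ random hyperplanes and record the side of each on which $\varphi(u)$ lies. By Hoeffding's inequality and a union bound, there is an outcome $\kappa:V\to\{0,1\}^\ell$ such that, for all $u$ and $v$,
$$d(u,v)\le2\delta\ \Longrightarrow\ \kappa(u),\kappa(v)\text{ are close}\ \Longrightarrow\ d(u,v)\le3\delta.\tag{9}$$

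The *description* consists of:

- the numbers $D$ and $k$;
- for each $i$, the vertex $v_i$, the string $\kappa(v_i)$, and a bit telling whether $v_i\in A$;
- for each $j$, the vertex $y_j$ and the string $\kappa(\pi(y_j))$;
- the set $X\subseteq V_D$, and the rank of the anchor of each $x\in X$.

Given $H$, the rank determines the anchor $y(x)$. Let $\Xi_x$ be the union of the neighborhoods $N_G(v_i)$ over all $i$ such that $v_i\in A$ and $\kappa(v_i)$ is close to $\kappa(\pi(y(x)))$. The list $\Xi_x$ is a function of the description and of the fixed graphs $G$ and $H$ only.

**Claim 6.2.** *Every $x\in X$ satisfies $\pi(x)\in\Xi_x$ and $|\Xi_x|\le321\,\eta n$.*

*Proof.* Let $u=\pi(x)$. The vertex $v_i$ given by (a) is within $2\delta$ of $\pi(y(x))$. By (9), its neighborhood is part of $\Xi_x$, so $u\in\Xi_x$.

Conversely, every $v_i$ that contributes to $\Xi_x$ is within $3\delta$ of $\pi(y(x))$, and hence within $4\delta$ of $u$. The short edges at these vertices end in $\mathrm{Ball}(u,5\delta)$, which has at most $\eta n$ vertices by (4). By (c), their long edges reach at most $320\,\eta n$ further vertices. ∎

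**Step 4: The union bound.** Call any data of the above format *valid* if it satisfies (8), all its ranks are at most $20/\rho$ and determine anchors, and all its lists have size at most $321\,\eta n$. Validity does not depend on $\pi$. Say that $\pi$ *fits* a description if $\pi(x)\in\Xi_x$ for all $x\in X$. We have shown that every permutation violating $\mathcal P(M,\eta)$ fits a valid description.

Fix $D$ and $k$ satisfying (8). The number of choices for the sequences, strings and bits is
$$(2n^24^\ell)^q=\exp\big(O(n\log n/D)\big).$$
By (8), this is at most $e^k$ once $C_1$ is large enough. There are at most $\binom{|V_D|}k\le(16e/\rho)^k$ choices of $X$, and at most $(20/\rho)^k$ choices of the ranks.

Since $\pi$ is $K$-spread, it fits a given valid description with probability at most $(321\,\eta n)^k(K/n)^k$. The probability that it fits some valid description with these $D$ and $k$ is therefore at most
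$$\Big(\frac{320\cdot321\,e^2K\eta}{\rho^2}\Big)^k\le\big(e^{-1-2z/k(M)}\big)^k\le n^{-4}e^{-z}.$$
The first inequality uses $C_0\ge3\cdot10^6$, and the second uses (8). Summing over the at most $n^2$ pairs $(D,k)$ proves Theorem 3.1. ∎

## A Proof of Theorem 1.5

We may assume $\Delta>0$. Let $\mu$ be the distribution of $(G,H)$, and let $\nu$ be the product of its marginals. Then $\mathrm{KL}(\mu\,\|\,\nu)=I(G;H)$. Let $c(G,H)$ be the expected cost of the algorithm's output on $G\cup H$.

Under $\nu$, the pair $(G,H)$ has the same distribution as $(G,\pi H)$, where $\pi$ is an independent uniform permutation. This permutation is $e$-spread. We also have $m\le\Delta n/2$ and $\|h\|_2\le\Delta\sqrt n$. A failure of the algorithm's coins adds only $n^2e^{-\Omega(n)}$ to the expected cost. So Theorem 1.6 gives an absolute constant $C$ such that, with $c_0=C(\Delta n+n\log^{5/2}n)$,
$$\nu\big[c>c_0+C\Delta\sqrt{nz}\big]\le e^{-z}\qquad\text{for all }z\ge0.$$

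Put $Z=(c-c_0)_+^2/(C^2\Delta^2n)$. Then $\nu[Z>z]\le e^{-z}$, and hence $\mathbb E_\nu e^{Z/2}\le2$. The Donsker–Varadhan inequality [4, 5] states that $\mathbb E_\mu f\le\mathrm{KL}(\mu\,\|\,\nu)+\log\mathbb E_\nu e^f$ for every bounded $f$. Taking $f=Z/2$ gives $\mathbb E_\mu Z=O(sn+1)$. By Jensen's inequality,
$$\mathbb E_\mu c\le c_0+C\Delta\sqrt{n\,\mathbb E_\mu Z}=O\big(\sqrt{1+s}\;\Delta n+n\log^{5/2}n\big).\qquad∎$$

## B Proof of Proposition 1.4

Let $\Gamma$ be a graph on $N$ vertices, with $N$ large and even, and let $\mathrm{OPT}$ be the cost of its minimum bisection. If $\mathrm{OPT}=0$, dynamic programming over the component sizes finds such a bisection. Assume $\mathrm{OPT}\ge1$.

Replace each vertex of $\Gamma$ by a class of $c=n/N$ vertices. Replace each edge by the complete bipartite graph between the two classes. Call the result $F$. Fix a minimum bisection of $\Gamma$. Let $H$ consist of the edges of $F$ that come from its crossing edges, and let $G$ consist of the other edges.

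Let $\pi$ permute each class uniformly and independently. Then $\pi$ is $eN$-spread and $\pi H=H$. So $F=G\cup\pi H$ is an instance of the $eN$-spread model, and we can build it without knowing the bisection. Since $|E_H|=c^2\,\mathrm{OPT}\ge n^{4/3}$, the additive term is negligible. With probability at least $1/2$, the assumed algorithm returns a $\Theta(1)$-balanced cut $S$ of cost $O(\alpha(eN,n))\,c^2\,\mathrm{OPT}$.

Choose one uniformly random vertex from each class, independently. Let $S'$ be the set of vertices of $\Gamma$ whose representatives lie in $S$. Then $\mathbb E|\partial_\Gamma S'|=|\partial_FS|/c^2$. The size of $S'$ has mean $|S|/c$ and variance at most $N/4$. By the inequalities of Markov and Chebyshev, with constant probability $S'$ is $\Theta(1)$-balanced and costs $O(\alpha(eN,n))\,\mathrm{OPT}$. ∎
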